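\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hG}{\widehat{G}}

\title{A Short Proof of the Sample Complexity Bounds for Learning Dynamical Directed Acyclic Graphs}
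\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Veedu, Deka and Salapaka gave the rate $n=\Theta(q\log(p/q))$ for the number of trajectories needed to learn the directed acyclic graph of a linear dynamical system with $p$ nodes, at most $q$ parents per node, and stationary Gaussian noises of equal power spectral density. This article gives short, self-contained proofs of both bounds. For the upper bound, conditioning on the entire paths of the candidate parents turns each score of their algorithm into the squared norm of a Gaussian vector. One scalar Chernoff bound then handles both sampling strategies, with no matrix concentration, covering or matrix perturbation. The lower bound follows, with its stated constants, from the pigeonhole principle and Jensen's inequality. Each published statement needs one correction, as we show by example. A conditioning factor $M^2$ is moved from the number of trajectories to their length, which leaves the total number of samples unchanged. The lower bound requires a non-degenerate model class.
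\end{abstract}

\section{Introduction}
Consider a network in which every agent filters the signals of its parents and adds its own noise. When the network is a directed acyclic graph (DAG) and the agents form a linear dynamical system (LDS), the graph is called a \emph{dynamical} DAG, or DDAG. If all the noises have the same power spectral density (PSD), passive observation determines the edges and their directions. The main result of Veedu, Deka and Salapaka \cite{VDS} quantifies how much observation is needed. It consists of an upper bound (their Theorem 4.5) and a lower bound (their Theorem 5.1). Our aim is a simpler proof of this result.

\subsection{Related Work}
\textbf{Static DAG Learning:} With independent samples, equal noise variances make a Gaussian DAG identifiable \cite{PB}, and conditional variances reveal an ordering \cite{CDW}. Gao, Tai and Aragam \cite{GTA} obtained the rate $q\log(p/q)$. Their algorithm and their two lower-bound ensembles are the models for those of \cite{VDS}. Daskalakis, Kandiros and Yao \cite{DKY} avoid covariance estimation by treating the scores as regression errors. They also observe that $q\beta^2\le M^2-1$, in the notation below, so that the lower bound of \cite{GTA} reduces to its single-edge term. We use both ideas. Shin et al.\ \cite{SKLP} point out that one-sided control of the scores is enough for ordering, as it is here.

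\textbf{LDS Learning:} The only proof for DDAGs that we know is that of \cite{VDS}. It bounds the error of the estimated PSD matrix by covering a sphere and symmetrizing, once for each sampling strategy. It then carries this error through a matrix inverse and a Schur complement. Lamperski's bounds \cite{Lam} offer another route to the first step, but they too are matrix concentration results. Tran, Abramenko and Jung \cite{TAJ} study projected residuals for undirected graphs. Their model has independent samples, which describes Fourier coefficients only approximately.

\textbf{Contribution:} The static regression argument does not apply directly to an LDS. On a finite window, the residual of the regression at one frequency is correlated with the regressors, and consecutive windows are dependent. We regress instead on the \emph{whole paths} of the regressors, including the unobserved times. The residual is the classical process of partial spectral analysis \cite{Bri,Dah}. It is exactly independent of the regressors, and its PSD is exactly the population score. The upper bound thus becomes a statement about scalar processes. For the lower bound we compare one system having at most one edge with the empty system. This replaces two ensembles, a count of sparse DAGs, a case analysis of pairwise divergences, and the generalized Fano inequality.

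The algorithm, model class and sampling strategies are those of \cite{VDS}. Our statements differ from the published ones in two places, where the latter are false as written.
\begin{enumerate}
\item The upper bound of \cite{VDS} asks for trajectories of length $N>L/\varepsilon_1$, with $n$ proportional to $M^6$. No estimator can achieve this under restart and record sampling (Supplement A). Theorem~\ref{thm:upper} asks for $N\ge M^2L/\varepsilon_1$, with $n$ proportional to $M^4$. The total $nN$ is the same.
\item The lower bound fails if the class contains only the empty graph (Supplement B). Theorem~\ref{thm:lower} assumes that the maximum number of parents, $q$, is attained in the class.
\end{enumerate}

Section 2 sets up the model, and Section 3 reduces exact recovery to two inequalities. Sections 4 and 5 prove the upper and lower bounds. The proofs do not use the supplement.

\emph{Notations:} A breve marks a time series, and $^*$ is the conjugate transpose. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. A complex random vector is called Gaussian if its real and imaginary parts are jointly Gaussian. Logarithms are natural.

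\section{System Model}
\textbf{DDAG terminology:} Let $G$ be a DAG on $\{1,\dots,p\}$, and let $q$ be an integer with $1\le q\le p/2$. The parents of $j$ form the set $pa(j)$. The nodes other than $j$ that cannot be reached from $j$ form $nd(j)$. A \emph{source} is a node without parents. A set is \emph{ancestral} if it contains the parents of all its members.

\textbf{LDS model:} The real states obey
\[
\breve x_j=\sum_{\ell\in pa(j)}\breve h_{j\ell}\star\breve x_\ell+\breve e_j ,
\]
where the $\breve e_j$ are independent, zero-mean, stationary Gaussian processes with common PSD $\sigma(\nu)$, $\nu\in[0,2\pi]$. Let $\bH(\nu)$ be the matrix of transfer functions, and let $R(k)=\E[\breve\x(k)\breve\x(0)^T]$. The PSD matrix (PSDM) is
\begin{equation}\label{eq:psd}
\Phi(\nu)=\sum_{k\in\mathbb Z}R(k)e^{-i\nu k}
=\sigma(\nu)\,(\I-\bH(\nu))^{-1}\big((\I-\bH(\nu))^{-1}\big)^*.
\end{equation}

\begin{defn}
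The class $\cH=\cH_{p,q}(\beta,\sigma,M)$ consists of the systems with at most $q$ parents per node such that, for all $\nu$, we have $|\bH_{j\ell}(\nu)|\ge\beta>0$ on every edge $\ell\to j$, and $M^{-1}\I\preceq\Phi(\nu)\preceq M\I$.
\end{defn}

\begin{assumption}\label{ass:decay}
There are $C_0>0$ and $\rho>1$ with $\|R(k)\|\le C_0\rho^{-|k|}$ for all $k$. Consequently
$\sum_k|k|\,\|R(k)\|\le L:=2C_0\rho^{-1}/(1-\rho^{-1})^2$.
\end{assumption}

Let $\ba_j(\nu)$ be row $j$ of $\I-\bH(\nu)$. By \eqref{eq:psd}, $\ba_j\Phi\ba_j^*=\sigma$. For a source $s$ this reads $\Phi_{ss}=\sigma$. So every system in $\cH$ has $\sigma\le M$ and
\begin{equation}\label{eq:row}
1+|pa(j)|\,\beta^2\le\|\ba_j\|^2\le M\sigma\le M^2 .
\end{equation}

\textbf{Sampling strategies:} The data are $n$ trajectories of length $N$. Under \emph{restart and record} sampling they come from $n$ independent copies of the stationary process. Under \emph{continuous} sampling they are consecutive segments of one copy. Fix a frequency $\omega$. For a scalar process $\breve y$ with trajectories $\breve y^1,\dots,\breve y^n$, define its \emph{Fourier vector}
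\[
\y=\Big(N^{-1/2}\sum_{k=0}^{N-1}\breve y^r(k)e^{-i\omega k}\Big)_{r=1}^n\in\mathbb C^n .
\]
In particular, node $j$ has Fourier vector $\x_j$. The estimated PSDM has entries $\widehat\Phi_{j\ell}=\x_\ell^*\x_j/n$.

\section{Reconstructing the DDAG from the PSDM}
\subsection{Conditional PSD and Its Deficit}
For a set of nodes $C$ and $j\notin C$, the conditional PSD is
$f(j,C,\nu)=\Phi_{jj}-\Phi_{jC}\Phi_{CC}^{-1}\Phi_{Cj}$.
Let $\bb(\nu)$ be the row vector equal to $1$ at $j$, to $-\Phi_{jC}\Phi_{CC}^{-1}$ on $C$, and to $0$ elsewhere. Then
\begin{equation}\label{eq:b}
(\bb\Phi)_C=0,\qquad \bb\Phi\bb^*=f(j,C,\nu)\le\Phi_{jj}\le M .
\end{equation}

\begin{lem}\label{lem:gap}
For a system in $\cH$, the following holds with $\Delta=\beta^2/M$. For all $j$, all $C\subseteq nd(j)$ and all $\nu$,
\begin{equation}\label{eq:gap}
f(j,C,\nu)\ge\sigma(\nu)+\Delta_{jC},\qquad\text{where }
\Delta_{jC}:=\begin{cases}0&\text{if }pa(j)\subseteq C,\\ \Delta&\text{otherwise.}\end{cases}
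\end{equation}
\end{lem}
\begin{proof}
The row $\bd=\bb-\ba_j$ is supported on $nd(j)$. The vector $\Phi\ba_j^*$ is $\sigma$ times column $j$ of $(\I-\bH)^{-1}=\I+\bH+\dots+\bH^{p-1}$, so it vanishes on $nd(j)$. Hence $f=\sigma+\bd\Phi\bd^*\ge\sigma+\|\bd\|^2/M$. A parent $\ell\notin C$ gives $|d_\ell|=|\bH_{j\ell}|\ge\beta$.
\end{proof}

From now on, $\Delta\in(0,M]$ is any constant for which \eqref{eq:gap} holds. When $G$ has an edge, the restriction $\Delta\le M$ is automatic by \eqref{eq:b}, and the largest choice is the \emph{deficit} used in \cite{VDS}.

\subsection{The Reconstruction Algorithm}
Let $\bP_C$ be the orthogonal projection of $\mathbb C^n$ onto the orthogonal complement of $\mathrm{span}\{\x_\ell:\ell\in C\}$. The empirical score is
\[
\hf(j,C)=\tfrac1n\|\bP_C\x_j\|^2 .
\]
It cannot increase when $C$ grows. By the normal equations, it equals $\widehat\Phi_{jj}-\widehat\Phi_{jC}\widehat\Phi_{CC}^{-1}\widehat\Phi_{Cj}$ whenever the inverse exists.

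\medskip
\noindent\textbf{Algorithm 1} (\cite{VDS}, after \cite{CDW,GTA}). Start with $S=\emptyset$ and an edgeless graph $\hG$. Repeat $p$ times:
\begin{enumerate}
\item Choose $(j,C)$ minimizing $\hf(j,C)$ over $j\notin S$ and $C\subseteq S$ with $|C|\le q$.
\item Add to $\hG$ the edge $\ell\to j$ for each $\ell\in C$ with $\hf(j,C\setminus\{\ell\})-\hf(j,C)\ge\Delta/2$.
\item Add $j$ to $S$.
\end{enumerate}

\begin{lem}\label{lem:alg}
Let $\varepsilon<\Delta/4$. Algorithm 1 returns $G$ if, for all $j$ and all $C\subseteq nd(j)$ with $|C|\le q$,
\begin{align}
\hf(j,pa(j))&\le\sigma(\omega)+\varepsilon,\label{eq:up}\\
\hf(j,C)&\ge\sigma(\omega)+\Delta_{jC}-\varepsilon.\label{eq:low}
\end{align}
\end{lem}
\begin{proof}
By monotonicity, such a pair $(j,C)$ has a score within $\varepsilon$ of $\sigma(\omega)$ if $pa(j)\subseteq C$. Otherwise its score is at least $\sigma(\omega)+\Delta-\varepsilon$.

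Suppose $S$ is ancestral, as it is at the start. Then $S\subseteq nd(j)$ for every $j\notin S$, and some $j\notin S$ has $pa(j)\subseteq S$. The minimizing pair therefore has $pa(j)\subseteq C$, and $S\cup\{j\}$ is again ancestral. Removing a non-parent from $C$ raises the score by at most $2\varepsilon<\Delta/2$. Removing a parent raises it by at least $\Delta-2\varepsilon>\Delta/2$.
\end{proof}

\section{Finite Sample Analysis}
\subsection{Non-Asymptotic Estimates for a Scalar Process}
We need two standard facts and include their proofs. The first describes a Fourier vector; compare \cite{BM} and \cite[Lemma 5.1]{DDTS}. For a scalar or matrix function $\phi$, write
\[
\widetilde\phi=\frac1{2\pi N}\int_0^{2\pi}\Big|\sum_{k=0}^{N-1}e^{ik(\nu-\omega)}\Big|^2\phi(\nu)\,d\nu .
\]
This is an average of $\phi$ against a probability density, the Fej\'er kernel.

\begin{lem}\label{lem:dft}
Let $\breve y$ be a zero-mean stationary scalar process, possibly complex, with PSD $\phi\le\Lambda$. Under either sampling strategy,
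\[
\E\|\y\|^2=n\widetilde\phi,\qquad \E|\bc^*\y|^2\le\Lambda\|\bc\|^2\quad\text{for all }\bc\in\mathbb C^n .
\]
Moreover, Assumption~\ref{ass:decay} gives $\|\widetilde\Phi-\Phi(\omega)\|\le L/N$.
\end{lem}
\begin{proof}
For finitely many coefficients $w_k$, the definition of the PSD and Parseval's identity give
\[
\E\Big|\sum_kw_k\breve y(k)\Big|^2=\frac1{2\pi}\int_0^{2\pi}\Big|\sum_kw_ke^{i\nu k}\Big|^2\phi(\nu)\,d\nu\le\Lambda\sum_k|w_k|^2 .
\]
The equality, applied to each coordinate of $\y$, is the first claim. The inequality extends to sums over independent copies, because variances add. Under either strategy, $\bc^*\y$ is such a sum, and its coefficients have squared norm $\|\bc\|^2$. This is the second claim. Finally, expanding the kernel gives $\Phi(\omega)-\widetilde\Phi=\sum_k\min(|k|/N,1)R(k)e^{-i\omega k}$.
\end{proof}

The second fact is the Chernoff bound for a squared Gaussian norm; compare \cite{LM}.

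\begin{lem}\label{lem:tail}
Let $\z\in\mathbb C^n$ be Gaussian, with any mean and with $\mathrm{Var}(\bc^*\z)\le\Lambda\|\bc\|^2$ for all $\bc$. Let $m\le B$ and $0<t\le B$. If $\E\|\z\|^2\le m$, then
\[
\mP(\|\z\|^2\ge m+t)\le e^{-t^2/(16\Lambda B)}.
\]
If $\E\|\z\|^2\ge m$, the same bound holds for $\mP(\|\z\|^2\le m-t)$.
\end{lem}
\begin{proof}
In a suitable orthonormal basis of $\mathbb R^{2n}$, the coordinates of $\z$ are independent. Each has the form $g\sim\mathcal N(\mu,\lambda)$ with $\lambda\le\Lambda$. For $|\theta|\le1/(4\Lambda)$,
\[
\log\E e^{\theta g^2}=-\tfrac12\log(1-2\theta\lambda)+\frac{\theta\mu^2}{1-2\theta\lambda}\le(\theta+4\Lambda\theta^2)(\lambda+\mu^2).
\]
Here we used $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, and $\theta/(1-2\theta\lambda)\le\theta+4\lambda\theta^2$. Take $\theta=t/(8\Lambda B)$ in the first case and $\theta=-t/(8\Lambda B)$ in the second. Since $\theta+4\Lambda\theta^2$ has the sign of $\theta$, summing over coordinates gives $\log\E e^{\theta\|\z\|^2}\le(\theta+4\Lambda\theta^2)m$ in both cases. Markov's inequality bounds the probability by $\exp(4\Lambda B\theta^2-|\theta|t)=e^{-t^2/(16\Lambda B)}$.
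\end{proof}

\subsection{Sample Complexity: Upper Bound}
\begin{thm}\label{thm:upper}
Consider a system in $\cH_{p,q}(\beta,\sigma,M)$ satisfying Assumption~\ref{ass:decay}. Let $\delta\in(0,1)$, and let $\varepsilon_1,\varepsilon_2>0$ satisfy $\varepsilon:=\varepsilon_1+\varepsilon_2<\Delta/4$. If
\[
N\ge\frac{M^2L}{\varepsilon_1}\qquad\text{and}\qquad
n\ge\frac{128M^4}{\varepsilon_2^2}\Big(5q\log\frac pq+\log\frac1\delta\Big),
\]
then Algorithm 1 has $\mP(\hG\ne G)\le\delta$ under either sampling strategy.
\end{thm}
\begin{proof}
We verify \eqref{eq:up} and \eqref{eq:low}, using Lemma~\ref{lem:tail} with $B=2nM$. The condition on $N$ gives $\|\widetilde\Phi-\Phi(\omega)\|\le\varepsilon_1/M^2$. Since $\sigma$ is a diagonal entry of $\Phi$ and $M\ge1$, it follows that $\widetilde\sigma\ge\sigma(\omega)-\varepsilon_1$. The condition on $n$, together with $\varepsilon_2\le M$, gives $qM\le n\varepsilon_2/2$.

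\emph{Step 1: the true parents have a small score.} Let $\ba=\ba_j(\omega)$ and $\breve y(k)=\ba\breve\x(k)$. Then $\y=\x_j-\sum_{\ell\in pa(j)}\bH_{j\ell}(\omega)\x_\ell$, so $n\hf(j,pa(j))\le\|\y\|^2$. By \eqref{eq:row}, $\|\ba\|^2\le M^2$. Hence the PSD $\ba\Phi(\nu)\ba^*$ of $\breve y$ is at most $M^3$, and Lemma~\ref{lem:dft} gives
\[
\E\|\y\|^2=n\,\ba\widetilde\Phi\ba^*\le n(\sigma(\omega)+\varepsilon_1).
\]
By Lemma~\ref{lem:tail} with $\Lambda=M^3$ and $t=n\varepsilon_2$, inequality \eqref{eq:up} fails with probability at most $e^{-n\varepsilon_2^2/(32M^4)}$.

\emph{Step 2: no score is too small.} Fix $j$ and $C\subseteq nd(j)$ with $|C|\le q$. Let $\breve u$ be the result of passing $\breve\x$ through the bounded, possibly non-causal, filter $\bb(\nu)$. By \eqref{eq:b}, $\breve u$ has PSD $f(j,C,\cdot)\le M$ and zero cross-spectrum with $\breve\x_C$. The processes are jointly Gaussian, so $\breve u$ is independent of the entire process $\breve\x_C$. Also, $\breve x_j-\breve u$ is a function of $\breve\x_C$.

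Condition on $(\breve\x_C(k))_{k\in\mathbb Z}$, in every copy if there are several. This fixes $\bP_C$ and $\x_j-\bu$, and leaves the law of $\bu$ unchanged. So $\z=\bP_C\x_j$ is now $\bP_C\bu$ plus a constant. By Lemma~\ref{lem:dft}, it is a Gaussian vector to which Lemma~\ref{lem:tail} applies with $\Lambda=M$. The projection removes at most $q$ orthonormal directions, and $\bu$ has variance at most $M$ in each. Averaging \eqref{eq:gap} over $\nu$, we obtain for the conditional expectation
\[
\E\|\z\|^2\ \ge\ \E\|\bu\|^2-qM\ \ge\ n(\widetilde\sigma+\Delta_{jC})-qM\ \ge\ n\big(\sigma(\omega)+\Delta_{jC}-\varepsilon_1-\varepsilon_2/2\big).
\]
Now $\|\z\|^2=n\hf(j,C)$. Taking $t=n\varepsilon_2/2$ shows that \eqref{eq:low} fails with probability at most $e^{-n\varepsilon_2^2/(128M^2)}$, conditionally and hence unconditionally.

\emph{Step 3: union bound.} Put $K=(p/q)^q$. Since $p/q\ge2$, we have $K\ge2^q$ and $K\ge2^{q-1}p/q\ge p$. The number of inequalities is at most
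\[
p+p\sum_{k\le q}\binom pk\le2p\,(ep/q)^q\le K^5 .
\]
By Lemma~\ref{lem:alg}, $\mP(\hG\ne G)\le K^5e^{-n\varepsilon_2^2/(128M^4)}\le\delta$.
\end{proof}

\begin{remark}\label{rem:merge}
The hypotheses printed in \cite[Theorem 4.5]{VDS} are $N>L/\varepsilon_1$ and $n\gtrsim M^6(q\log(p/q)+\log(1/\delta))/\varepsilon_2^2$. Up to an absolute constant, the product of these two thresholds equals the product of ours. Under continuous sampling the printed hypotheses themselves suffice for recovery: merge the segments in groups of $\lceil M^2\rceil$ and apply Theorem~\ref{thm:upper}.
\end{remark}

\section{Sample Complexity: Lower Bound}
As in the proof in \cite{VDS}, one sample is one vector of Fourier coefficients at $\omega$. An estimator is thus any function of $\x_1,\dots,\x_p$.

\begin{thm}\label{thm:lower}
Suppose some system in $\cH=\cH_{p,q}(\beta,\sigma,M)$ has a node with $q$ parents. If
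\begin{equation}\label{eq:n}
n\le(1-2\delta)\max\Big(\frac{\log p}{2\beta^2+\beta^4},\ \frac{q\log(p/q)}{M^2-1}\Big),
\end{equation}
then, for every $N$ and either sampling strategy, every estimator has $\mP(\hG\ne G)\ge\delta$ for some system in $\cH$.
\end{thm}
\begin{proof}
As in \cite{DKY}, \eqref{eq:row} gives $q\beta^2\le M^2-1$. So \eqref{eq:n} implies $n\beta^2\le(1-2\delta)\log p$. Call a system \emph{elementary} if it has no edge, or has one edge whose transfer function is the constant $\beta$.

\emph{Step 1: the elementary systems lie in $\cH$.} The matrix
$A_h=\left(\begin{smallmatrix}1&h\\h&1+h^2\end{smallmatrix}\right)$
has determinant $1$ and trace $2+h^2$. Its eigenvalues are therefore $\lambda_h^{\pm1}$, where $\lambda_h\ge1$ increases with $h\ge0$. The PSDM of an elementary system has eigenvalues among $\sigma$ and $\sigma\lambda_\beta^{\pm1}$.

Take a system in $\cH$ with an edge, and let $j$ be its first non-source in a topological order. Fix $\nu$, let $\bh$ be row $j$ of $\bH(\nu)$, and put $h=\|\bh\|\ge\beta$. The parents of $j$ are sources. So the compression of $\Phi$ to the orthonormal pair formed by $\bh/h$ and the $j$th coordinate row is $\sigma A_h$. Thus $\sigma\lambda_h^{\pm1}$ lie in $[M^{-1},M]$, and so do the intermediate values $\sigma$ and $\sigma\lambda_\beta^{\pm1}$.

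\emph{Step 2: they are close to the empty system.} Let $P_0$ be the law of the data for the empty system, and $P$ the law for an elementary one. The Fourier vectors $\e_1,\dots,\e_p$ of the noises are i.i.d.\ centered Gaussian vectors in $\mathbb R^{2n}$. In suitable linear coordinates on their common support, they are standard Gaussian in some dimension $d\le2n$. An edge $\ell\to j$ only changes $\x_j=\e_j$ into $\x_j=\e_j+\beta\x_\ell$. In these coordinates, therefore,
\[
\mathrm{KL}(P\|P_0)\le\tfrac12\beta^2\,\E\|\e_\ell\|^2=\tfrac12\beta^2d\le n\beta^2 .
\]

\emph{Step 3: one of them is often missed.} There are $p(p-1)+1\ge p+1$ elementary systems. So the graph $G$ of one of them has $P_0(\hG=G)\le1/(p+1)$. Let $P$ be its law and $\eta=P(\hG\ne G)$. Put $W=p$ when $\hG=G$, and $W=1/p$ otherwise. Then
$\E_{P_0}W\le\frac{p}{p+1}+\frac1p\cdot\frac{p}{p+1}=1$.
By Jensen's inequality,
\[
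(1-2\eta)\log p-\mathrm{KL}(P\|P_0)=\E_P\log\Big(W\frac{dP_0}{dP}\Big)\le\log\E_{P_0}W\le0 .
\]
Hence $(1-2\eta)\log p\le n\beta^2\le(1-2\delta)\log p$, that is, $\eta\ge\delta$.
\end{proof}

The single-edge systems come from \cite{GTA,VDS}. The last display is the Donsker--Varadhan change of measure; see \cite{Bir,GMS} for related refinements of Fano's inequality.

\begin{remark}
The same proof covers $n$ independent Gaussian draws with covariance $\Phi(\omega)$, the idealization used in \cite{VDS}. For estimators that see all the raw samples, $d=nN$, so the theorem holds with $nN/2$ in place of $n$ in \eqref{eq:n}. For $p\ge3$ it also holds for them with $n$ itself (Supplement B).
\end{remark}

\section*{Conclusion}
Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $\Delta=\beta^2/M$, give $n=\Theta(q\log(p/q))$ in the sense of \cite{GTA,VDS}, where $\delta<1/2$ is fixed and factors depending on $\beta$ and $M$ are suppressed. These parameters also bound $q$, through \eqref{eq:row}. As in the static case \cite{DKY}, the two bounds are therefore not claimed to match jointly in $q$, $\beta$ and $M$. Once the paths of the regressors are fixed, temporal dependence enters the proof only through the PSD of a scalar process. This explains why the two sampling strategies obey the same bound.

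\appendix
\section*{Supplementary Material}

\section{The Trajectory Length in the Upper Bound}
Take $p=3$, $q=1$, $\sigma\equiv1$ and $\beta>80$. For $\ell\in\{1,2\}$, consider the system whose only edge is given by
\[
\breve x_3(k)=\beta\,\breve x_\ell(k-1)+\breve e_3(k).
\]
Its PSDM has eigenvalues $1$ and $\lambda_\beta^{\pm1}$, so it lies in $\cH_{3,1}(\beta,1,2+\beta^2)$. Its deficit is $\Delta=\beta^2$. We have $\|R(0)\|=1+\beta^2$, $\|R(\pm1)\|=\beta$, and $R(k)=0$ otherwise. So Assumption~\ref{ass:decay} holds with $C_0=1+\beta^2$ and $\rho=\beta$, which gives $L\le10\beta$.

With $\varepsilon_1=\beta^2/8$ and $\varepsilon_2=\beta^2/16$, we get $L/\varepsilon_1\le80/\beta<1$. The printed condition $N>L/\varepsilon_1$ thus allows $N=1$. Under restart and record sampling, the data are then i.i.d.\ $\mathcal N(0,\mathrm{diag}(1,1,1+\beta^2))$ for both values of $\ell$. Every estimator errs with probability at least $1/2$ on one of the two systems, however large $n$ is.

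Letting $\beta\to\infty$ shows that no absolute constant repairs the condition. The argument of \cite{VDS} also needs a factor of order $M^2$ in $N$, since Section 4 of its supplement requires accuracy $\varepsilon/(9M^2)$ for blocks of the PSDM.

\section{The Scope of the Lower Bound}
Let $\sigma\equiv1$ and $1<M^2<1+\beta^2$. By \eqref{eq:row}, the class contains only the empty system, which a constant estimator recovers without error. Yet for $\delta<1/2$ the right side of \eqref{eq:n} tends to infinity as $M\downarrow1$. So some non-degeneracy hypothesis is necessary.

Conversely, suppose that $p\ge3$ and that some system in $\cH$ has an edge. Then the conclusion of Theorem~\ref{thm:lower} holds even for estimators that see all the raw samples, and even if $q$ is not attained. The reason is that the definition of $\cH$ places no uniform bound on memory. For $\ell\in\{1,2\}$, take the single edge
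\[
\breve x_3(k)=\beta\,\breve x_\ell(k-D)+\breve e_3(k).
\]
The delay $D$ does not change the eigenvalues of $\Phi$, so both systems lie in $\cH$ by Step 1 of the proof of Theorem~\ref{thm:lower}. The covariance matrices of the two data sets differ only in cross-covariances of the form $\beta r(k-k'-D)$, where $r$ is the autocorrelation of the noise. For fixed $n$ and $N$, these tend to $0$ as $D\to\infty$, by the Riemann--Lebesgue lemma. Both covariance matrices are at least $M^{-1}\I$, so the total variation distance between the two laws tends to $0$. The supremum over $\cH$ of the error probability of any estimator is therefore at least $1/2$, whereas \eqref{eq:n} forces $\delta<1/2$. This extension to raw samples does not hold for $p=2$, where one long trajectory reveals the graph through the two variances.

\end{document}
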